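# Universally Optimal Median Selection with Structural Information Is Hard

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider median selection when part of the order is known in advance and given as a directed acyclic graph (DAG). We ask whether one efficient algorithm can use, on every DAG, a number of comparisons within a constant factor of the best strategy for that DAG. For sorting, such an algorithm has been known since the work of Kahn and Kim. For the median, we prove that none exists unless NP ⊆ P/poly, even if it may use randomness and err with probability 1/3. Under the non-uniform Exponential Time Hypothesis, every polynomial-time algorithm loses a factor of order $\log n/\log\log n$. Estimating the optimal number of comparisons within any constant factor is NP-hard. We complement these results with two algorithms. The first loses a factor $O(\log n)$, so the lower bound is tight up to $\log\log n$. The second loses only a constant factor when it also has a weak comparison oracle with persistent errors.

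## 1 Introduction

Finding the median of $n$ elements takes $\Theta(n)$ comparisons when nothing is known about their order. It can take far fewer when the input comes as sorted lists, a heap, or a record of earlier comparisons. Fan and Kang [2025] model such knowledge by an arbitrary DAG and bound the number of further comparisons in terms of its width.

The width can greatly overstate the difficulty of a DAG. The exact measure is $\mathrm{OPT}(G)$, the worst-case number of comparisons of the best strategy designed for the DAG $G$. We ask whether a polynomial-time algorithm can read $G$ and then find the median with $O(\mathrm{OPT}(G))$ comparisons. Such an algorithm is called *universally optimal*.

Known results suggest a positive answer. Universally optimal algorithms exist for sorting, and even for listing the $n/2$ smallest elements in order. We show that, under standard assumptions, none exists for returning only the last element of that list.

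The reason is that a DAG can force a long sequence of searches, each among many branches. A strategy designed for the DAG knows which branch would be expensive later and checks it first. We arrange that recognizing this branch is as hard as satisfiability.

### 1.1 Related Works

#### 1.1.1 State-of-the-Art Algorithms for Selection in a Known Partial Order

- **Special orders.** Optimal algorithms are known for unordered sets [Blum et al., 1973], sorted lists and sorted matrices [Frederickson and Johnson, 1982, 1984], and binary heaps [Frederickson, 1993].
- **Orders of width $w$.** Fan and Kang [2025] use $O((\log n+w\log(n/w))\log n)$ expected comparisons. Running the algorithm of Frederickson and Johnson [1982] on a minimum chain cover gives $O(w\log(2n/w))$.
- **General orders.** The closest work is by Kaplan et al. [2019]. They simplify and extend the results on heaps and sorted lists. They also point out that the information-theoretic bound can be very weak for selection, and that no general technique for tight lower bounds is known. Theorem 2 shows that no such bound is computable in polynomial time unless P = NP.

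#### 1.1.2 Sorting with Structural Information

A DAG with $e(G)$ topological orders can be sorted with $O(\log e(G))$ comparisons [Kahn and Saks, 1984], and Kahn and Kim [1995] achieved this in polynomial time. Haeupler et al. [2025] obtained optimal running time, as well as universal optimality for listing the $k$ smallest elements in order. Rutschmann [2026] treats the preprocessing time. We know of no earlier computational barrier to universal optimality for sorting or selection.

#### 1.1.3 Hardness of Finding Good Query Strategies

Optimal decision trees are hard to construct or approximate when the available tests are part of the input [Hyafil and Rivest, 1976; Laber and Nogueira, 2004]. In our problem every comparison is available, and the reduction controls only the prior knowledge.

Our proof borrows several ideas. Indexing objects by a constraint and a local assignment comes from Feige et al. [1996]. That the ability to shortlist satisfiable instances yields small circuits goes back to Ko [1983], and Krajíček et al. [1991] give a related argument with several rounds. We implement this with a standard hybrid argument and the minimax theorem, used as in Impagliazzo [1995].

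### 1.2 Our Results

An algorithm has *ratio* $\rho(n)$ if, for every $n$-element DAG $G$ and every order consistent with $G$, it returns the median with probability at least $2/3$ and makes at most $\rho(n)\,\mathrm{OPT}(G)$ comparisons in expectation.

**Hardness of Universal Optimality.** Our main theorem rules out every constant ratio.

**Theorem 1 (Main Result 1).**

1. *If a polynomial-time algorithm has ratio $O(1)$, then $\mathrm{NP}\subseteq\mathrm{P/poly}$.*
2. *There is a constant $\gamma>0$ such that, under non-uniform ETH, no polynomial-time algorithm has ratio $\gamma\log n/\log\log n$ for all large $n$.*

**Hardness of Estimating the Optimum.** The same construction gives the following under uniform assumptions.

**Theorem 2 (Main Result 2).** *Approximating $\mathrm{OPT}(G)$ within any constant factor is NP-hard. Under ETH, it cannot be approximated within $\gamma\log n/\log\log n$ in polynomial time.*

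**Limits of the Hardness.** Theorem 1 is tight up to a factor $O(\log\log n)$, and the barrier disappears when noisy predictions are available.

**Theorem 3.** *A deterministic polynomial-time algorithm always returns the median and has ratio $O(\log n)$.*

**Theorem 4.** *Given a weak oracle with fixed error probability $\eta<1/2$, a polynomial-time algorithm always returns the median and makes $O_\eta(\mathrm{OPT}(G))$ exact comparisons in expectation.*

## 2 Preliminary

### 2.1 Selection with a Known Partial Order

The input is a DAG $G=(V,E)$ with $|V|=n$ and a rank $k$. The *true order* $<$ is an unknown topological order of $G$, accessed by comparisons. The target $x^*$ is its $k$-th smallest element. Equivalently, it is the $\bar k$-th largest, where $\bar k=n+1-k$. For the median, $k=\lceil n/2\rceil$. We let $\mathrm{OPT}$ be the minimum depth of a deterministic comparison tree that finds $x^*$ for every topological order of $G$.

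Write $x\prec y$ if $G$ has a nonempty path from $x$ to $y$. Let ${\downarrow}Z$ be the set $Z$ together with all its predecessors under $\prec$, and define ${\uparrow}Z$ dually. A set $Z$ is an *ideal* if $Z={\downarrow}Z$, and a *filter* if $Z={\uparrow}Z$.

A *weak oracle* answers each pair incorrectly with probability $\eta$, independently across pairs, and repeats its answer if asked again. Only Theorem 4 uses one. The Exponential Time Hypothesis (ETH) excludes $2^{o(N)}$-time algorithms for 3SAT on $N$ variables. Its non-uniform version excludes circuits of that size.

### 2.2 Tools

We use linear-time selection [Blum et al., 1973] and two further results.

A *system* consists of $m=2^q$ constraints on $v$ Boolean variables. Constraint $j$ lists $q$ variables and specifies which strings in $\{0,1\}^q$ it accepts. For an assignment $\alpha$, let $\alpha|_j$ be the string of values of the listed variables.

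**Fact 5 (PCP theorem with expander walks [Arora et al., 1998; Ajtai et al., 1987]).** *There are a constant $c_0$ and a polynomial-time map from 3CNF formulas of bit length $\ell\ge8$ to systems, where $v$ and $m$ depend only on $\ell$ and $(2\ell v+1)^2\le m\le\ell^{c_0}$. Satisfiable formulas map to satisfiable systems. Unsatisfiable formulas map to* shut *systems, in which every assignment satisfies at most $m/\ell$ constraints.*

This is the usual verifier with perfect completeness, soundness $1/\ell$, and $O(\log\ell)$ random bits and queries. Each random string gives one constraint. Unused random bits and ignored queries give the lower bound on $m$ and the equality $m=2^q$. Note that $m\ge289$.

**Fact 6 ([Braverman and Mossel, 2008, Theorems 3 and 4]).** *For fixed $\eta<1/2$, a polynomial-time algorithm using only the weak oracle orders $N$ elements so that, except with probability $O(1/N)$, every element is within $O_\eta(\log N)$ positions of its true rank.*

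## 3 Hardness of Universally Optimal Median Selection

This section builds a family of DAGs on which any algorithm with a small ratio distinguishes satisfiable systems from shut ones.

### 3.1 Construction

**High-Level Idea:** The DAG contains two copies of an $m$-ary tree, one growing downward and one growing upward. Arcs between them ensure that the copies can overlap in the true order only along one path from the root. The median lies near the end of this path. Finding the next node of the path normally costs about $m$ comparisons.

Every second level carries systems. At a node with a system, the true order spells out an assignment, and the path can continue only through a constraint that this assignment satisfies. A shut system leaves few options and is cheap to pass.

We put satisfiable systems on one hidden path and shut systems elsewhere. A strategy that knows the hidden path tests it first, and pays $m$ only a constant number of times. An efficient algorithm cannot recognize the path, and pays $\Omega(m)$ at a constant fraction of the levels.

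**Construction Description:** Fix $\ell\ge 8$ and $1\le r\le\ell$, and put $h=2rv+1$. Then $2r+1\le h$ and $h^2\le m$.

Take the complete $m$-ary tree of depth $2r$. Two nodes are *related* if they are equal or one is an ancestor of the other. The nodes at depths $0,2,\dots,2r-2$ are *gates*, and each gate is labeled with a system. The children of a gate $g$ are named $(g,j)$ for $j\in[m]$. The children of $(g,j)$ are named $(g,j,\sigma)$ for $\sigma\in\{0,1\}^q$.

Each node $c$ owns two chains of $h$ elements: a chain $D_c$ with largest element $d_c$, and a chain $U_c$ with smallest element $u_c$. Each gate $g$ also owns two *literals* $y^0_{g,a},y^1_{g,a}$ for each variable $a$. We add the following arcs, where a relation between sets applies to all pairs.

- **(R1)** If $c'$ is a child of $c$, then $D_{c'}\prec D_c$ and $U_c\prec U_{c'}$.
- **(R2)** If $c$ and $c'$ are unrelated, then $D_c\prec U_{c'}$.
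- **(R3)** For every gate $g$, the chain $U_g$ precedes all literals of $g$.
- **(R4)** If $c=(g,j,\sigma)$ and $a$ is the $t$-th variable of constraint $j$ at $g$, then $y^{\sigma_t}_{g,a}\prec U_c$ and $D_c\prec y^{1-\sigma_t}_{g,a}$.
- **(R5)** If $c=(g,j,\sigma)$ and constraint $j$ at $g$ rejects $\sigma$, then $D_c\prec U_c$.

Let $A$ be the union of the chains $D_c$, and let $B$ contain all other elements. Fix a *reference order* that lists $A$ by decreasing depth of the owner and then $B$ by increasing depth. At each depth it keeps every chain in order and lists chains before literals. This order is topological for every labeling, so the graph is acyclic.

The target rank is $k=|A|$. To make it the median, add a chain of $|B|-|A|$ elements below everything. Comparisons involving this chain have known outcomes, so we ignore it from now on. The tree has at most $2m^{2r}$ nodes, so the final size $n=2|B|$ satisfies

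$$\ell^{\,r}\le n\le 8h\,m^{2r}\le\ell^{\,3c_0r}.\tag{1}$$

### 3.2 Analysis

Call a node $c$ *active* if $u_c<d_c$, which takes one comparison to test. At a gate $g$, define the assignment $\alpha_g$ by $\alpha_g(a)=b$ if $y^b_{g,a}<y^{1-b}_{g,a}$. Reading it takes $v$ comparisons. The first lemma describes where the two trees can overlap.

**Lemma 7 (Active Nodes).** *The active nodes form a path starting at the root, possibly empty. If $(g,j,\sigma)$ is active, then $\sigma=\alpha_g|_j$ and $\alpha_g$ satisfies constraint $j$ at $g$.*

The literals unbalance the two trees, but by less than the length of one chain. This confines the target to a small set.

**Lemma 8 (Finishing the Selection).** *Given the deepest active node, or the fact that there is none, $O(m)$ comparisons suffice to find $x^*$.*

Together these give a strategy whose cost does not grow with $r$.

**Lemma 9 (Small Optimum).** *There is an absolute constant $c_1$ with the following property. If all gates outside some root-to-leaf path carry shut systems, then $\mathrm{OPT}\le c_1m$.*

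We next define the hard inputs. Let $\mathcal Y$ be a distribution on satisfiable systems, with one satisfying assignment fixed for each. Let $\mathcal N$ be any distribution on systems. Draw independently:

- systems $\Psi_0,\dots,\Psi_{r-1}\sim\mathcal Y$, with satisfying assignments $\alpha_0,\dots,\alpha_{r-1}$;
- uniform indices $j_0,\dots,j_{r-1}\in[m]$;
- a system $\Phi_g\sim\mathcal N$ for every gate $g$.

The *hidden path* starts at the root $g_0$ and continues through

$$o_i=(g_i,j_i),\qquad g_{i+1}=(g_i,j_i,\alpha_i|_{j_i})\qquad(0\le i<r).$$

For $0\le t<r$, let $G_t$ be the DAG in which $g_i$ carries $\Psi_i$ for $i\le t$, and every other gate $g$ carries $\Phi_g$.

For $0\le t\le r$, let $S_t$ be the union of the chains $D_c$ on the path from the root to $g_t$. Let $T_t$ contain the chains $U_c$ on that path, together with the literals $y^{\alpha_i(a)}_{g_i,a}$ for all $a$ and all $i\le\min(t,r-1)$. The order $<_t$ lists the four blocks

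$$A\setminus S_t,\qquad T_t,\qquad S_t,\qquad B\setminus T_t,$$

each in reference order. The hard input is $(G_{r-1},<_r)$. The other DAGs and orders serve as hybrids.

**Lemma 10 (Planted Order).** *The order $<_r$ is topological for $G_{r-1}$, and its $k$-th element is owned by $g_r$. For $i<r$, the orders $<_i$ and $<_r$ agree on all elements owned outside the subtree of $o_i$.*

An algorithm that reaches $g_r$ quickly must guess some $j_i$ better than chance. Its only source for such a guess is the labeling below $o_i$.

**Lemma 11 (Fast Selection Distinguishes Systems).** *Suppose an algorithm never makes more than $rm/100$ comparisons and finds $x^*$ on $(G_{r-1},<_r)$ with probability at least $1/2$, over the input and its coins. Then some deterministic test $C$ satisfies*

$$\Pr_{\Psi\sim\mathcal Y}[C(\Psi)=1]-\Pr_{\Psi\sim\mathcal N}[C(\Psi)=1]\ge\frac1{7r}.$$

*If the algorithm runs in polynomial time, then $C$ has a circuit of size $\mathrm{poly}(n)$, where the polynomial does not depend on $\mathcal Y$ or $\mathcal N$.*

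Since the distributions are arbitrary, this yields a worst-case statement.

**Theorem 12.** *Suppose a polynomial-time algorithm has ratio $\rho$. If $\ell$ and $r$ are such that $r\ge600c_1\rho(n)$, then satisfiability of 3CNF formulas of length $\ell$ has circuits of size $\mathrm{poly}(n)$.*

The proofs of Lemmas 7–11 and of Theorems 12, 1 and 2 appear in Appendix A.

## 4 A Nearly Matching Algorithm

This section proves Theorems 3 and 4. Both algorithms work for every rank $k$.

### 4.1 Motivation and Overview

We replace the width by a quantity that is at most $\mathrm{OPT}+1$. Call an antichain $Z$ *balanced* if

$$|{\downarrow}Z\setminus Z|<k\qquad\text{and}\qquad|{\uparrow}Z\setminus Z|<\bar k.$$

The *balanced width* $\beta$ is the largest size of a balanced antichain. We find $x^*$ with $O(\beta\log n)$ comparisons.

### 4.2 Algorithm Description

The algorithm takes a guess $s$ for $\beta$. It maintains an ideal $L$ of elements smaller than $x^*$ and a filter $R$ of elements larger than $x^*$. Each round picks a pivot $p$ and alternates between trying to prove $p<x^*$ and trying to prove $p>x^*$. A round that lasts longer makes correspondingly more progress.

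**Algorithm 1** Selection with Guess $s$

```
1  L ← ∅, R ← ∅
2  loop (one round)
3     a ← k − |L|,  b ← k̄ − |R|
4     μ ← indicator function of V∖L,  ν ← indicator function of V∖R
5     for i = 1, …, s
6        choose z_i with μ(↓z_i) ≥ a/(2s) and ν(↑z_i) ≥ b/(2s)
7        remove mass a/(2s) from μ on ↓z_i, and b/(2s) from ν on ↑z_i
8     p ← the ⌈s/2⌉-th smallest entry of the list z_1, …, z_s
9     K ← L ∪ ↓{z_i : z_i ≤ p},  K' ← R ∪ ↑{z_i : z_i ≥ p}
10    loop (one pass)
11       if |K| ≥ k and |K'| ≥ k̄ then return p
12       if |K| < k and LOWER(K, p) then L ← K; start a new round
13       if |K'| < k̄ and UPPER(K', p) then R ← K'; start a new round
```

**Algorithm 2** LOWER$(K,p)$, which updates $K$ in place

```
1  δ ← (k − |K|)/(2s),  W ← ∅
2  while k − |K| > sδ
3     if |↑W| ≥ k̄ then return true
4     F ← {x : |↓x ∖ K| < δ}
5     choose a ≺-minimal element z of V ∖ (F ∪ ↑W)
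6     if z ≤ p then K ← K ∪ ↓z else W ← W ∪ {z}
7  return false
```

UPPER is the same procedure with the order reversed and $k,\bar k$ exchanged. The weights $\mu,\nu$ are kept nonnegative and in multiples of $1/(2s)$. A run *aborts* if a required element does not exist, or if a call to LOWER or UPPER would choose more than $2s+1$ elements.

### 4.3 Theoretical Framework

The first lemma is the standard connectivity bound for selection. Kaplan et al. [2019] use a version of it for trees.

**Lemma 13 (Balanced Width).** *We have $\mathrm{OPT}\ge\beta-1$. Every ideal of size $k$ has at most $\beta$ maximal elements, and every filter of size $\bar k$ has at most $\beta$ minimal elements.*

Consequently, fewer than $k$ elements can have very little weight below them.

**Lemma 14 (Light Elements).** *Let $s\ge\beta$ and $\delta>0$, and let $\mu:V\to[0,1]$ satisfy $\sum_x(1-\mu(x))\le k-s\delta$. Then $\{x:\mu({\downarrow}x)<\delta\}$ has fewer than $k$ elements. The dual statement holds with ${\uparrow}$ and $\bar k$.*

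Since $(k-1)+(\bar k-1)<n$, the algorithm always has an element to choose.

**Lemma 15 (No Abort).** *If $s\ge\beta$, Algorithm 1 does not abort.*

### 4.4 Complexity Analysis

We charge each round to the decrease of the product $ab$.

**Lemma 16 (Correctness and Cost).** *For every $s$ and $n\ge2$, Algorithm 1 either aborts or returns $x^*$, after $O(s\log n)$ comparisons.*

Theorem 3 follows by doubling $s$. For Theorem 4, the weak oracle proposes an answer, and Lemma 13 lets us verify it with $2\beta$ comparisons. The proofs appear in Appendix B.

## Conclusion

We showed that, under standard assumptions, structural information cannot always be exploited both optimally and efficiently in median selection. This separates selection from sorting. Under non-uniform ETH, the best polynomial-time ratio lies between the orders $\log n/\log\log n$ and $\log n$. We have not closed this gap. It also remains open whether P ≠ NP alone rules out a constant ratio.

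## A Proofs Deferred from Section 3

### A.1 Proof for Lemma 7

If a child $c'$ of $c$ is active, (R1) gives $u_c<u_{c'}<d_{c'}<d_c$, so $c$ is active. If two unrelated nodes $c,c'$ were active, (R2) would give $u_c<d_c<u_{c'}<d_{c'}<u_c$, which is impossible. Hence the active nodes form a path from the root.

Let $c=(g,j,\sigma)$ be active, and let $a$ be the $t$-th variable of constraint $j$. By (R4),

$$y^{\sigma_t}_{g,a}<u_c<d_c<y^{1-\sigma_t}_{g,a}.$$

Thus $\sigma=\alpha_g|_j$. By (R5), constraint $j$ accepts $\sigma$. ∎

### A.2 Proof for Lemma 8

At the root $g_0$ we have $d_{g_0}=\max A$ and $u_{g_0}=\min B$. If the root is inactive, then $x^*=d_{g_0}$. Assume it is active.

Let $I$ be the set of the $k$ smallest elements, and put $S=A\setminus I$ and $T=B\cap I$. Since $k=|A|$ and $I\ne A$, we have $|S|=|T|>0$.

**1. Locating $T$.** Let $\mathcal D=\{c:d_c\in S\}$ and $\mathcal U=\{c:u_c\in T\}$. Both sets contain the root and are closed under taking ancestors. Every element of $S$ is owned by a node of $\mathcal D$. Using (R3) for the literals, every element of $T$ is owned by a node of $\mathcal U$. By (R2), every node of $\mathcal D$ is related to every node of $\mathcal U$.

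Let $e$ be the deepest node of $\mathcal D\cap\mathcal U$. Let $\pi$ be the path from the root to $e$, and let $t$ be its number of nodes. Every node of $\mathcal D\cup\mathcal U$ lies on $\pi$ or below $e$.

Suppose $\mathcal U$ contains a child $c$ of $e$. Then $c\notin\mathcal D$ by the choice of $e$. No other child of $e$ is in $\mathcal D$, because it is unrelated to $c$. So $\mathcal D=\pi$ and $|S|\le th$. But $T$ contains $u_c$ and all the $U$-chains on $\pi$, so $|T|>th$, a contradiction.

Hence $\mathcal U=\pi$. Since $\pi$ contains at most $r$ gates,

$$|S|=|T|\le th+2rv=(t+1)h-1.$$

**2. Locating $S$ and $x^*$.** Let $S^+=\{x\in A:x\ge x^*\}$. This is a final segment of $A$ in the true order. It contains $S$, has at most $(t+1)h$ elements, and satisfies $x^*\in S^+\cup T$. Consider a node $c$ outside $\pi$.

- If $c$ is unrelated to $e$, then $D_c\prec u_e\le x^*$, so $D_c$ misses $S^+$.
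- If $c$ lies at least two levels below $e$, then at least $(t+1)h$ elements of $A$ lie above $D_c$, so again $D_c$ misses $S^+$.
- Otherwise $c$ is a child of $e$. Let $Z$ be the union of the $D$-chains of these children. All of $Z$ lies below the $th$ elements of the $D$-chains on $\pi$. So $S^+\cap Z$ is contained in the $h$ largest elements of $Z$, and these lie in the $h$ chains with the largest tops.

For any node $c$, let $Y_c$ consist of all elements owned on the path from the root to $c$, together with the $h$ chains $D_{c'}$ that have the largest tops among the children $c'$ of $c$, if any. We can find $Y_c$ with $O(m)$ comparisons, and

$$|Y_c|\le2h(2r+1)+2rv+h^2\le4h^2\le4m.$$

We have shown that $Y_e\supseteq S\cup T\cup\{x^*\}$.

**3. Selecting.** Let $f$ be the deepest active node. The node $e$ is active, since $u_e\in I$ and $d_e\notin I$. If $f\ne e$, then $f$ lies below $e$ and $f\notin\mathcal U$. Thus $d_f>u_f>x^*$, and Step 2 shows that $f$ is a child of $e$.

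Therefore $e$ is $f$ or its parent. Let $Y$ be the union of the sets $Y_c$ for these at most two nodes. Since $Y\supseteq S\cup T$, we have $|I\cap Y|=|A\cap Y|$. So $x^*$ has the known rank $|A\cap Y|$ in $Y$, and linear-time selection finds it with $O(m)$ comparisons. ∎

### A.3 Proof for Lemma 9

By Lemma 8 it suffices to find the deepest active node. Test all $2r+1$ nodes of the given path. If none is active, we are done. Otherwise move to the deepest active one.

A *scan* tests all $m$ children of the current node and moves to the active child, if there is one. After at most two scans, we have either found the deepest active node or reached an active gate off the path. This gate and all gates below it carry shut systems.

At such a gate $g$, read $\alpha_g$. Then test $(g,j,\alpha_g|_j)$ for each of the at most $m/\ell$ satisfied constraints $j$. If one of these nodes is active, move to it and repeat, stopping at a leaf. Otherwise no grandchild of $g$ is active, by Lemma 7, and one more scan finds the deepest active node.

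The total cost is at most $2r+1+3m+r(v+m/\ell)$. This is $O(m)$ because $r\le\ell$ and $2rv+1\le m$. ∎

### A.4 Proof for Lemma 10

The reference order is topological, and no arc goes from $B$ to $A$. So only three kinds of arcs could violate $<_r$.

- *From $S_r$ to $A\setminus S_r$.* There are none, since arcs inside $A$ stay in a chain or go to the parent's chain.
- *From $B\setminus T_r$ to $T_r$.* Arcs of type (R1) or (R3) that enter $T_r$ start in a $U$-chain on the hidden path. Arcs of type (R4) that enter $U_{g_{i+1}}$ start at literals $y^{\alpha_i(a)}_{g_i,a}$. All these elements lie in $T_r$.
- *From $S_r$ to $T_r$.* Rule (R2) gives none, because nodes of the hidden path are related. Arcs of type (R4) that leave $S_r$ end at literals $y^{1-\alpha_i(a)}_{g_i,a}\notin T_r$. Rule (R5) gives none, because $\alpha_i$ satisfies $\Psi_i$.

Hence $<_r$ is topological.

The first block has $k-(2r+1)h$ elements, so $x^*$ is at position $(2r+1)h$ of $T_r$. This block has $(2r+1)h+rv$ elements and ends with $U_{g_r}$. Since $rv<h$, we get $x^*\in U_{g_r}$.

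Finally, an element owned outside the subtree of $o_i$ lies in corresponding blocks of $<_i$ and $<_r$. Both orders use the reference order within blocks, so they agree on such elements. ∎

### A.5 Proof for Lemma 11

The *trace* of a run lists the owners of the compared elements, two per comparison, followed by the owner of the output, if any. Its length is at most $rm/50+1\le rm/40$. Let $\tau_i$ be the position of the first entry in the subtree of $o_i$, if there is one, and put $\tau_{-1}=1$.

**1. Some level is passed quickly.** By Lemma 10, every correct run on $(G_{r-1},<_r)$ has

$$1\le\tau_0\le\dots\le\tau_{r-1}\le rm/40.$$

In such a run, at least half of the indices $i$ satisfy $\tau_i-\tau_{i-1}\le m/20$. We may therefore fix an index $i$ such that, with probability at least $1/4$,

$$\tau_i\text{ exists and }\tau_i-\tau_{i-1}\le m/20.\tag{2}$$

For $i\le t<r$, run the algorithm on $G_t$ with comparisons answered according to $<_i$. Let $P_t$ be the probability that this run satisfies (2).

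**2. The last hybrid.** Run the algorithm on $G_{r-1}$ with the same coins under $<_i$ and under $<_r$. By Lemma 10, the traces agree up to and including the first entry in the subtree of $o_i$. This prefix determines (2), so $P_{r-1}\ge1/4$.

**3. The first hybrid.** The DAG $G_i$, the order $<_i$, the hidden path down to $g_i$, and the coins are jointly independent of $j_i$. Condition on them. This fixes the trace and $\tau_{i-1}$.

If $\tau_{i-1}$ does not exist, then (2) fails. Otherwise at most $m/20+1\le m/10$ entries have positions in $[\tau_{i-1},\tau_{i-1}+m/20]$. Each lies in the subtree of at most one child of $g_i$. Since $o_i$ is a uniformly random child, $P_i\le1/10$.

**4. The test.** By Steps 2 and 3, some $t$ with $i<t<r$ has

$$P_t-P_{t-1}\ge\frac{0.15}{r}>\frac1{7r}.$$

Given a system $\Psi$, sample $\Psi_0,\dots,\Psi_{t-1}$ and $j_0,\dots,j_{t-1}$. These determine $g_t$, the order $<_i$, and the nodes $o_0,\dots,o_i$. Label $g_0,\dots,g_{t-1}$ with the sampled systems and $g_t$ with $\Psi$. Label every other gate independently from $\mathcal N$. Run the algorithm under $<_i$, and accept if (2) holds.

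The acceptance probability is $P_t$ when $\Psi\sim\mathcal Y$ and $P_{t-1}$ when $\Psi\sim\mathcal N$. By averaging, we can fix all samples and coins without decreasing this difference. Hardwire them, together with $<_i$. The resulting test builds one DAG and simulates one run, which gives the stated circuit size. ∎

### A.6 Proof for Theorem 12

We may assume that both satisfiable and unsatisfiable formulas of length $\ell$ exist. Take any distribution on pairs $(\varphi,\psi)$ of such formulas, with $\varphi$ satisfiable and $\psi$ unsatisfiable. Let $\mathcal Y$ and $\mathcal N$ be the images of its marginals under Fact 5.

By Lemma 9, $\mathrm{OPT}(G_{r-1})\le c_1m$ always holds. So the algorithm makes at most $\rho(n)c_1m\le rm/600$ comparisons in expectation. Stop it if it would exceed $rm/100$ comparisons. By Markov's inequality, it still succeeds with probability at least $2/3-1/6=1/2$.

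Compose the test of Lemma 11 with the map of Fact 5. This gives a circuit $C$ of size $\mathrm{poly}(n)$ with $\mathbb E[C(\varphi)-C(\psi)]\ge1/(7r)$.

There are finitely many pairs and finitely many circuits of this size. By the minimax theorem, a single distribution on such circuits satisfies

$$\mathbb E_C[C(\varphi)]-\mathbb E_C[C(\psi)]\ge\frac1{7r}$$

for every pair $(\varphi,\psi)$. Hence one threshold separates the acceptance probabilities of satisfiable and unsatisfiable formulas, with margin $1/(14r)$ on each side.

Sample $O(r^2\ell)$ circuits. By Hoeffding's inequality and a union bound over at most $2^\ell$ formulas, some sample estimates all acceptance probabilities with error below this margin. Comparing its average with the threshold decides satisfiability. The total size is $\mathrm{poly}(n)$, since $r\le\ell\le n$. ∎

### A.7 Proof for Theorem 1

If $\rho$ is constant, take $r=\lceil600c_1\rho\rceil$. By (1), $n$ is polynomial in $\ell$. Theorem 12 then gives polynomial-size circuits for 3SAT.

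For the second part, take $r=\lceil\ell^{1/4}\rceil$. By (1), $\log n\le3c_0r\log\ell$ and $\log\log n\ge\log r\ge\frac14\log\ell$. Hence

$$\frac{\log n}{\log\log n}\le12c_0r.$$

With $\gamma=1/(7200c_0c_1)$, Theorem 12 applies for all large $\ell$ and gives circuits of size $2^{O(\ell^{1/4}\log\ell)}$. A 3CNF formula on $N$ variables without repeated clauses has length $O(N^3\log N)$, so this size is $2^{o(N)}$. ∎

### A.8 Proof for Theorem 2

Given a formula, label every gate with its system from Fact 5. If the formula is unsatisfiable, Lemma 9 gives $\mathrm{OPT}\le c_1m$.

If it is satisfiable, let $\mathcal Y=\mathcal N$ be concentrated on its system, so that $G_{r-1}$ is exactly this DAG. No test distinguishes equal distributions, so Lemma 11 gives $\mathrm{OPT}>rm/100$.

A $\rho$-approximation therefore decides satisfiability in time $\mathrm{poly}(n)$ whenever $r\ge600c_1\rho(n)$. The two choices of $r$ in Section A.7 prove the two claims. ∎

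## B Proofs Deferred from Section 4

### B.1 Proof for Lemma 13

Let $Z$ be a nonempty balanced antichain. The ideal ${\downarrow}Z\setminus Z$ has at most $k-1$ elements. It is contained in the ideal $V\setminus{\uparrow}Z$, which has at least $k-|Z|$ elements. So some ideal $J$ between them has $k-|Z|\le|J|\le k-1$.

List $J$ in a fixed topological order, then $Z$ in an arbitrary order, then the rest in a fixed topological order. Every such list is topological, and $x^*$ has rank $k-|J|$ within $Z$. Selecting any rank among $|Z|$ unordered elements needs at least $|Z|-1$ comparisons, since the graph of compared pairs must be connected. Thus $\mathrm{OPT}\ge\beta-1$.

Now let $Z$ be the set of maximal elements of an ideal $J$ of size $k$. Then ${\downarrow}Z\setminus Z\subsetneq J$ and ${\uparrow}Z\setminus Z\subseteq V\setminus J$, so $Z$ is balanced. The claim for filters is symmetric. ∎

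### B.2 Proof for Lemma 14

The set $\{x:\mu({\downarrow}x)<\delta\}$ is an ideal. If it had at least $k$ elements, it would contain an ideal $J$ of size $k$. The hypothesis gives $\mu(J)\ge s\delta$. By Lemma 13, $J$ is a union of at most $s$ sets ${\downarrow}x$, each of weight less than $\delta$. This is a contradiction. ∎

### B.3 Proof for Lemma 15

At line 6 of Algorithm 1 we have $\sum_x(1-\mu(x))\le|L|+a/2=k-a/2$. By Lemma 14 with $\delta=a/(2s)$, fewer than $k$ elements fail the first condition. Symmetrically, fewer than $\bar k$ fail the second. So $z_i$ exists.

At line 5 of Algorithm 2 we have $|{\uparrow}W|<\bar k$. We also have $|F|<k$, by Lemma 14 applied to the indicator function of $V\setminus K$. So $z$ exists. At most $s$ choices have $z\le p$, because each adds at least $\delta$ elements to $K$.

It remains to bound $|W|$. The strict predecessors of a chosen element $z$ lie in $F\cup{\uparrow}W$ by minimality. They therefore lie in $F$, since $z\notin{\uparrow}W$. The set $F$ only grows during the call, and each new choice avoids both $F$ and ${\uparrow}W$. Hence $W$ is an antichain with ${\downarrow}W\setminus W\subseteq F$.

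Thus $W$ is balanced whenever line 5 is reached, and at most $\beta+1\le s+1$ elements ever enter it. The call chooses at most $2s+1$ elements. The argument for UPPER is symmetric. ∎

### B.4 Proof for Lemma 16

**1. Correctness.** Suppose a round starts with all of $L$ smaller than $x^*$ and all of $R$ larger. In particular, $a,b\ge1$. Throughout the round, all elements of $K\setminus L$ are at most $p$.

If LOWER returns true, then at least $\bar k$ elements exceed $p$. So $p<x^*$, and setting $L\leftarrow K$ preserves the invariant. If $|K|\ge k$, then some element of $K\setminus L$ is at least $x^*$, so $p\ge x^*$. The symmetric statements hold for $K'$. Therefore line 11 can return only $x^*$.

**2. Cost.** At least $s/2$ list entries are at most $p$. Together they removed mass at least $a/4$, all of it from $K\setminus L$. So $k-|K|\le3a/4$ after line 9, and likewise $\bar k-|K'|\le3b/4$.

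A pass that does not end the round at least halves each of the integers $k-|K|$ and $\bar k-|K'|$ that is still positive. So every round has $O(\log n)$ passes. A round with $j$ passes costs $O(sj)$ comparisons.

Suppose such a round ends with $L\leftarrow K$. Then its first $j-1$ calls to LOWER returned false, and $a$ is multiplied by at most $\frac34\cdot2^{-(j-1)}\le(3/4)^j$. The same holds for $b$ if the round ends with $R\leftarrow K'$.

Since $1\le ab\le n^2$, all rounds before the last have $O(\log n)$ passes in total. Adding the last round gives $O(s\log n)$ comparisons. ∎

### B.5 Proof for Theorem 3

Call $x$ a *candidate* if $|{\downarrow}x|\le k$ and $|{\uparrow}x|\le\bar k$. The target is always a candidate. Conversely, the construction in Section B.1 with $Z=\{x\}$ shows that every candidate is the target for some true order.

If there is only one candidate, return it without comparisons. Otherwise $\mathrm{OPT}\ge1$, and Lemma 13 gives $\beta\le2\,\mathrm{OPT}$.

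Run Algorithm 1 with $s=1,2,4,\dots$ until a run does not abort. By Lemma 15, the last guess is less than $2\beta$. By Lemma 16, the answer is correct and the total cost is $O(\beta\log n)=O(\mathrm{OPT}\cdot\log n)$. All other steps take polynomial time. ∎

### B.6 Proof for Theorem 4

Let $Q$ be the set of candidates, and let $N=|Q|$. As before, assume $N\ge2$. Then $\mathrm{OPT}\ge\log_2N$ and $\beta\le2\,\mathrm{OPT}$. A non-candidate $x$ is larger than $x^*$ if $|{\downarrow}x|>k$, and smaller otherwise. So the rank $k'$ of $x^*$ within $Q$ is known.

**1. Proposal.** Order $Q$ using Fact 6, and let $\Delta=O_\eta(\log N)$ be its bound on the displacement. If this bound holds, all elements before position $k'-\Delta$ are smaller than $x^*$, and all elements after position $k'+\Delta$ are larger. Assume so, select the appropriate rank in the remaining window, and partition the window around the selected element $x$. This costs $O(\Delta)$ exact comparisons. It proposes $x$ as the target and a $k$-element set $J\ni x$ as the $k$ smallest elements of $V$.

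**2. Verification.** Check that $J$ is an ideal and that $J'=(V\setminus J)\cup\{x\}$ is a filter. Then check that every maximal element of $J$ is at most $x$ and every minimal element of $J'$ is at least $x$. By Lemma 13, this takes at most $2\beta$ comparisons. If all checks pass, then $x=x^*$. They do pass whenever the displacement bound holds.

**3. Fallback.** If a check fails, run linear-time selection on $Q$. This happens with probability $O(1/N)$ and adds $O_\eta(1)$ expected comparisons.

The expected total is $O_\eta(\log N)+2\beta=O_\eta(\mathrm{OPT})$. ∎
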